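# Besag-Clifford numeraires for unnormalized composite testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Dombowsky, Engelhardt and Ramdas use Markov chain Monte Carlo (MCMC) to turn an unnormalized likelihood ratio into an e-value. Their main theorem shows that, for a simple null, this e-value converges to the log-optimal one divided by a random bias. We remove the bias, allow composite nulls of infinite cardinality, and find the optimal rate of convergence. Our e-value is computed from one path of one Markov chain and is valid at every path length $M$, with no mixing assumption. For an ergodic chain it converges to the numeraire, the log-optimal e-variable, whenever the null satisfies a bracketing condition. This covers all nulls on finite spaces, compact parametric families, and arbitrary subsets of regular continuous exponential families. Without bracketing, an irreducible aperiodic chain still matches, in the limit, every self-normalizing procedure based on exact samples. For $k$ null distributions with bounded weights and a chain with a spectral gap, the loss of e-power is at most of order $\min\{1,\sqrt{\log(1+k^2/M)/M}\}$. For $d$-dimensional Lipschitz families the order is $M^{-(d+2)/(2d+2)}$. Both rates are minimax optimal among all valid procedures that evaluate the densities at $M$ adaptively chosen points.

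## 1 Introduction

Let $X$ take values in a Borel set $\mathcal X\subseteq\mathbb R^n$. We test a null $\mathcal P=\{P_\theta:\theta\in\Theta\}$ against an alternative $Q$, with finite densities $p_\theta$ and $q$ relative to a common $\sigma$-finite measure. An *e-variable* is a statistic $T(X)\ge0$ with mean at most $1$ under each $P_\theta$, and its *e-power* is $\mathbb E^Q[\log T(X)]$. Larsson et al. (2025) proved that there is always a $Q$-almost surely positive and unique e-variable $E^*$, the *numeraire*, such that
$$\mathbb E^Q[T(X)/E^*(X)]\le1\quad\text{for every e-variable }T.\tag{1}$$
It attains the largest possible e-power, $\Gamma=\mathbb E^Q[\log E^*(X)]\in[0,\infty]$. For a simple null with $Q\ll P$, it is $q/p$.

Even $q/p$ cannot be evaluated if the densities are known only up to constants. Dombowsky et al. (2026) address this by dividing a statistic $T\propto q/p$ by its average over $X$ and $M$ MCMC draws. The draws come from the parallel method of Besag and Clifford (1989), which runs $J$ steps backward to a point $Y^{(0)}$ and then branches forward. Their Theorem 2 states that, as $M\to\infty$, this e-value converges in probability to
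$$\frac{q(X)/p(X)}{\Delta^J(Y^{(0)})},\tag{2}$$
where $\Delta^J(y)$ is the mean of $q/p$ after $J$ steps from $y$. The bias costs $\mathrm{KL}(Q^*,P)$ in e-power, where $Q^*$ is the law of $Y^{(0)}$ under the alternative.

For a finite composite null, they run one chain per distribution and report the smallest e-value. This incurs a second loss, since even with exact sampling the limit is $q/\max_\theta p_\theta$. For example, let $Q$ be uniform on $\{1,\dots,k\}$. Let $P_j$ put mass $1/k$ on $j$, mass $1/k^2$ on each other point of that set, and the rest on $0$. The limit has e-power zero, while the e-variable $(k/2)\mathbf 1(X\ne0)$ has e-power $\log(k/2)$. Their discussion leaves open both the treatment of infinite nulls and the design of a sampler that estimates the numeraire.

Our approach is to simulate first and then solve the testing problem on the simulated points. Fix a *reference distribution* $R$ whose density $r$ is positive on $\mathcal X$ and known up to a constant. It may be $Q$, a member of $\mathcal P$, or neither. Define the weights
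$$w_\theta=p_\theta/r,\qquad v=q/r.$$
We embed the data in a path $Y=(Y^{(0)},\dots,Y^{(M)})$ at a position $I$, so that $X=Y^{(I)}$. This is done in such a way that, if $X\sim R$, then $Y$ is a stationary chain with marginal $R$, and $I$ is uniform and independent of $Y$ (Section 1.1).

Write $\mathbb E^W$ for expectation over the data and the simulation when $X\sim W$. Changing the law of $X$ from $R$ to $W$ multiplies the joint law by $w(Y^{(I)})$, where $w=\mathrm dW/\mathrm dR$. Hence, for measurable $F\ge0$,
$$\mathbb E^W[F(I,Y)]=\mathbb E^R\Big[\frac1{M+1}\sum_{m=0}^Mw(Y^{(m)})F(m,Y)\Big].\tag{3}$$
Given the path, each hypothesis is thus a known distribution for $I$. Let $\hat e\in[0,\infty)^{M+1}$ solve
$$\text{maximize }\sum_{m=0}^Mv(Y^{(m)})\log e_m\quad\text{subject to}\quad\sum_{m=0}^Mw_\theta(Y^{(m)})(e_m-1)\le0\ \text{ for all }\theta\in\Theta,\tag{4}$$
with $0\log0=0$ and $\hat e_m=0$ where $v(Y^{(m)})=0$. Rescaling $v$ or any $w_\theta$ does not change the solution, so no normalizing constant is needed. We call
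$$\widehat E_M(X)=\hat e_I$$
the *Besag-Clifford numeraire*.

Two standing assumptions make the solution unique and measurable (Lemma 1). First, wherever $q>0$, some $p_\theta$ is positive. Second, there is a countable $\Theta_0\subseteq\Theta$ such that each $p_\theta$ is the pointwise limit of a sequence of densities indexed by $\Theta_0$. Together they imply that $E^*$ is $Q$-almost surely finite. We use a finite version that vanishes on $\{q=0\}$.

**Proposition 1.** *For every null and every $M$, $\widehat E_M(X)$ is an e-variable. So is $e_I$, for any measurable function $e$ of the path that satisfies the constraints in (4).*

*Proof.* By (3) and the constraint for $\theta$,
$$\mathbb E^{P_\theta}[e_I]=\mathbb E^R\Big[\frac{\sum_mw_\theta(Y^{(m)})e_m}{M+1}\Big]\le\mathbb E^R\Big[\frac{\sum_mw_\theta(Y^{(m)})}{M+1}\Big]=1.\qquad\square$$

If $\mathcal P=\{P\}$ and $R=P$, the solution is $\widehat E_M(X)=(M+1)T(X)/\sum_mT(Y^{(m)})$ with $T\propto q/p$. This is the statistic of Dombowsky et al., evaluated on our path.

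The rest of this section describes the sampler, earlier work, and our contributions. Section 2 treats the limit $M\to\infty$, Section 3 treats finite $M$, and Section 4 treats sequential data. Section 5 discusses limitations. Longer proofs are in the supplemental material.

### 1.1 Markov chain Monte Carlo

Let $U$ be a transition kernel that preserves $R$, and let $V$ be its reversal:
$$R(\mathrm dy)U(y,\mathrm dy')=R(\mathrm dy')V(y',\mathrm dy).$$
For a Metropolis-Hastings kernel, $V=U$. We use the serial method of Besag and Clifford (1989), which takes $M$ transitions in total.

> **Algorithm 1: Besag-Clifford numeraire**
> 1. Draw $I$ uniformly from $\{0,\dots,M\}$ and set $Y^{(I)}=X$.
> 2. For $m=I+1,\dots,M$, draw $Y^{(m)}\sim U(Y^{(m-1)},\cdot)$.
> 3. For $m=I-1,\dots,0$, draw $Y^{(m)}\sim V(Y^{(m+1)},\cdot)$.
> 4. Solve (4) and return $\hat e_I$.

If $X\sim R$, the reversal identity shows that $Y$ is a stationary $U$-chain conditionally on each value of $I$. This is the property used in (3).

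We write
$$Rf=\int f\,\mathrm dR,\qquad\|f\|^2=Rf^2,\qquad\widehat Rf=\frac1{M+1}\sum_{m=0}^Mf(Y^{(m)}).$$
If the stationary chain is *ergodic*, as it is when $U$ is irreducible, then under $X\sim R$ we have $\widehat Rf\to Rf$ in probability for every integrable $f$.

### 1.2 Related work

The closest work is Dombowsky et al. (2026). Drawing on Howes (2023), they anticipate that the serial method removes the bias in (2) for a simple null. That special case follows quickly from the ergodic theorem, and our main concern is the composite case.

Cortinovis et al. (2026), Forré and Brenner (2026), and Bortolato (2026) study the same normalized statistic under exact simulation, with the likelihood ratio against one null distribution as the benchmark. In particular, Cortinovis et al. bound the loss of e-power by $\log\{1+\chi^2(Q,P)/(M+1)\}$. The theory of log-optimality for composite nulls (Grünwald et al., 2024; Larsson et al., 2025) takes normalized distributions as given. We know of no earlier MCMC e-value that is exactly valid and converges to the numeraire for general unnormalized families.

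Reweighting one sample to a whole family is standard in Monte Carlo maximum likelihood (Geyer and Thompson, 1992). Harrison (2012) obtained valid p-values and confidence sets by including the observation in an importance sample, and (3) combines his idea with the serial method. Optimizing an e-value conditionally on the sampled points follows Koning (2023), whose conditional null is a single distribution. The duality for (4) is that of mixture likelihoods (Lindsay, 1983). Our definition of a self-normalizing procedure adopts the view of Monte Carlo integration in Kong et al. (2003).

Our rate for finite nulls is also the rate of convex aggregation in regression (Tsybakov, 2003; Lecué, 2013), and the lower bound reduces to a problem of that type. The upper bounds use Maurey's sampling argument (Pisier, 1981; Ball and Pajor, 1990), offset processes (Liang et al., 2015), and PAC-Bayesian smoothing (Catoni, 2007). They also use a Markov chain inequality of the kind found in Lezaud (1998). We prove the versions that we need.

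### 1.3 Summary of contributions

1. One Markov chain gives a valid e-value for a null of any cardinality (Proposition 1).
2. For bracketable nulls, this e-value converges to the numeraire and its e-power converges to $\Gamma$. No moment condition or mixing rate is required (Theorem 1).
3. For every null, its limiting e-power is at least that of any self-normalizing procedure with exact samples (Theorem 2).
4. Its e-power has an exact finite-$M$ expression (Proposition 3). Under bounded weights and a spectral gap, this gives rates for finite, Lipschitz, and exponential families (Theorem 3).
5. The first two rates are minimax optimal, including their logarithmic factors (Theorem 4).

## 2 Intractable numeraire testing

### 2.1 Exact log-optimality

The constraints in (4) must be controlled simultaneously. Call $\mathcal P$ *bracketable* if, for each $\epsilon>0$, there is a set $A$ with $R(A^c)\le\epsilon$ that has the following property. For each $\delta>0$ there is a finite list of pairs $(l,u)$ of nonnegative $R$-integrable functions, with $Rl=1$, such that every $\theta$ has a pair and a constant $c>0$ satisfying
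$$l\le cw_\theta,\qquad cw_\theta\mathbf 1_A\le u,\qquad R(u-w_\theta)_+\le\delta.\tag{5}$$
The condition does not involve $Q$. The free constant $c$ accommodates families whose mass escapes to infinity.

**Theorem 1.** *Suppose that $\mathcal P$ is bracketable and the chain is ergodic. If $X\sim W$ for any $W\ll R$, in particular for $W\in\mathcal P\cup\{Q\}$, then as $M\to\infty$,*
$$\widehat E_M(X)\overset{pr.}{\longrightarrow}E^*(X).$$
*Moreover, $\mathbb E^Q[\log\widehat E_M(X)]\to\Gamma$. If $\Gamma<\infty$, then $\mathbb E^Q|\log\widehat E_M(X)-\log E^*(X)|\to0$.*

The proof uses the numeraire inequality twice. In the original problem it bounds the mean of $\widehat E_M/E^*$. On the path it bounds the mean of the reciprocal, outside a small event. Both bounds are close to $1$, which forces the ratio to be close to $1$.

**Proposition 2.** *Each of the following nulls is bracketable, for every reference $R$.*

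*(a) Any subset of a family of densities that is indexed by a compact metric space, with $\theta\mapsto p_\theta(x)$ continuous for each $x$.*

*(b) Any subset of an exponential family $p_\theta(x)\propto g_0(x)\exp\{\theta^\top S(x)\}$ with $g_0>0$ and open natural parameter space, provided that $S(X)$ has a Lebesgue density on $\mathbb R^d$ under $R$.*

Part (a) includes all finite nulls, so Theorem 1 removes both losses described in the introduction. It includes every null on a finite sample space, since the probability simplex is compact. Examples are binary restricted Boltzmann machines and finite-state Markov random fields with unrestricted parameters. It also includes products of $t$-experts with parameters in a compact set. Part (b) requires no compactness.

### 2.2 Arbitrary nulls

Some condition is necessary in Theorem 1. On the nonnegative integers, take $Q=\delta_0$ and $P_j=(\delta_0+\delta_j)/2$ for $j\ge1$. Then $E^*(0)=2$. However, every path misses some $j$, and the corresponding constraint forces $\widehat E_M(0)=1$. We now show that such failures are shared by every method that learns its integrals from independent reference draws.

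Consider a procedure that knows the functions $v$ and $w_\theta$ up to scale. It receives $X$ and reads an independent iid sequence $Z_1,Z_2,\dots\sim R$. It may randomize and choose when to stop. It returns $\widetilde E\ge0$, which we set to zero if it never stops. Call it *self-normalizing* if it remains valid when $R$ is replaced by any distribution $R'$ and the weight functions are held fixed:
$$\int w_\theta(x)\,\mathbb E_{Z_i\sim R'}[\widetilde E\mid X=x]\,R'(\mathrm dx)\le R'w_\theta\quad\text{for all }\theta\text{ and }R'.\tag{6}$$
Besag-Clifford e-values with iid draws are self-normalizing. Through rejection sampling, such a procedure can also draw exactly from any bounded reweighting of $R$, chosen adaptively.

**Theorem 2.** *Suppose that $\beta(t):=\int d_{\mathrm{TV}}(U^t(y,\cdot),R)\,R(\mathrm dy)\to0$ as $t\to\infty$. For every null and every self-normalizing procedure whose e-power is defined,*
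$$\liminf_{M\to\infty}\mathbb E^Q[\log\widehat E_M(X)]\ge\mathbb E^Q[\log\widetilde E].$$

The assumption holds for irreducible aperiodic chains (Tierney, 1994). Therefore, if any sequence of self-normalizing procedures has e-power tending to $\Gamma$, so does Algorithm 1 with any such chain.

## 3 Finite simulation budgets

### 3.1 Upper bounds

Let $\mathcal C$ be the cone of finite nonnegative combinations of the $w_\theta$. For $f\ge0$, define the nonnegative loss
$$\ell_f=v\log(v/f)-v+f,$$
interpreted as $f$ where $v=0$ and as $\infty$ where $v>0=f$.

**Proposition 3.** *For every null, chain, and $M$,*
$$\mathbb E^Q[1/\widehat E_M]\le1,\qquad\mathbb E^Q[\widehat E_M/E^*]\le1,\tag{7}$$
*and*
$$\mathbb E^Q[\log\widehat E_M]=\mathbb E^R\Big[\inf_{f\in\mathcal C}\widehat R\ell_f\Big]\in[0,\Gamma].\tag{8}$$

*Proof.* The first bound follows from (3) and Lemma 1(a) with $e\equiv1$. For the second, apply (1) to the e-variable $\mathbb E[\widehat E_M\mid X]$. The first bound makes $(\log\widehat E_M)_-$ integrable, so (3) and Lemma 1(b) give the identity. Its range follows from (7) and $\log t\le t-1$. $\square$

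The e-power is thus an expected minimum of an empirical risk. When $\Gamma<\infty$, define the loss of e-power as
$$D_M=\Gamma-\mathbb E^Q[\log\widehat E_M(X)].$$
In the setting below, $\Gamma$ is the infimum of the population risk. So $D_M$ is exactly the downward bias of a sample average approximation (Mak et al., 1999).

Assume that the chain has a spectral gap: for some $\tau\ge1$,
$$\|Uf\|\le(1-1/\tau)\|f\|\quad\text{whenever }Rf=0.\tag{9}$$
Reversibility is not required, and the algorithm does not use $\tau$. Put
$$N=\frac{M+1}{\tau},\qquad\psi_k(N)=\min\Big\{1,\sqrt{\frac{\log(1+k^2/N)}N}\Big\}.$$

**Theorem 3.** *Assume (9), $N\ge1$, and $1/B\le v,w_\theta\le B$ for all $\theta$.*

*(a) If $\mathcal P$ has $k$ members, then $D_M\le C\psi_k(N)$.*

*(b) If $\{w_\theta\}$ can be covered by at most $A_0\epsilon^{-d}$ sup-norm balls of radius $\epsilon$ for every $\epsilon\in(0,1]$, where $d>0$, then $D_M\le CN^{-(d+2)/(2d+2)}$.*

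*(c) If $p_\theta\propto g_0\exp(\theta^\top S)$ with $\theta\in\mathbb R^d$ and $|\theta^\top S(x)|\le A_0$ for all $\theta\in\Theta$ and $x$, then $D_M\le C\log^d(eN)/N$.*

*The constant $C$ depends only on $B$ in (a), and only on $B,A_0,d$ in (b) and (c).*

The rate in (a) is of order $k/N$ while $k\le\sqrt N$. Beyond that point it depends on $k$ only through a logarithm, so $O(\tau\epsilon^{-2}\log(1+k))$ transitions suffice for a loss of $\epsilon$. Part (b) applies when $\theta\mapsto w_\theta$ is Lipschitz in the sup norm on a bounded subset of $\mathbb R^d$. Its rate is faster than $N^{-1/2}$ in every dimension.

For a simple null with $R=P$, boundedness is unnecessary. There, $D_M=\mathbb E^Q[\log\widehat Rv]\le\log\mathbb E^R[(\widehat Rv)^2]$ by Jensen's inequality and (3). Summing the covariances with (9) gives
$$D_M\le\log\Big\{1+\frac{(2\tau-1)\chi^2(Q,P)}{M+1}\Big\}.$$
At $\tau=1$, this is the bound and the argument of Cortinovis et al. (2026).

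### 3.2 Lower bounds

Let $\mathcal X$ be finite, let $Q=R$ be uniform, and let $p_j\propto g_j$ for $j=1,\dots,k$. An *$M$-query procedure* sees $X$ and the vector $(g_1(X),\dots,g_k(X))$. It may evaluate this vector at $M$ more points, chosen adaptively and with randomization, and it then returns $\widetilde E\ge0$. This includes any Metropolis-Hastings or annealing scheme with $M$ proposals in total. The procedure is *valid* on a class of nulls if $\widetilde E$ is an e-variable for each null in the class.

**Theorem 4.** *For each $M\ge1$, the following hold on sufficiently large finite sample spaces.*

*(a) Let $k\ge2$, and consider the class of $k$-member nulls with $1/5\le w_j\le5$. Every valid $M$-query procedure has*
$$\Gamma-\mathbb E^Q[\log\widetilde E]\ge c\,\psi_k(M)$$
*for some null in the class, where $c>0$ is an absolute constant.*

*(b) Let $d>0$ and $k=2\lceil M^{d/(2d+2)}\rceil$. On the subclass satisfying the covering condition of Theorem 3(b) with $A_0=1$, the same statement holds with lower bound $c_dM^{-(d+2)/(2d+2)}$, where $c_d>0$ depends only on $d$.*

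Algorithm 1 with independent uniform draws is an $M$-query procedure with $\tau=1$. Theorems 3 and 4 therefore determine both minimax rates. The alternative in the lower bound is fully known, and competitors need not use exchangeability or be self-normalizing.

## 4 Besag-Clifford e-processes

For sequential data $X_1,X_2,\dots$, apply Algorithm 1 to each $X_i$ with fresh randomness and a deterministic budget $M_i$. Let $\mathcal E_t=\prod_{i\le t}\widehat E_{M_i}(X_i)$.

**Corollary 1.** *If the law of each $X_i$ given the past belongs to $\mathcal P$, then $\mathcal E_t$ is a test supermartingale. If instead the $X_i$ are iid from $Q$, the assumptions of Theorem 1 hold, $\Gamma<\infty$, and $M_i\to\infty$, then $t^{-1}\log\mathcal E_t\to\Gamma$ in $L^1$.*

*Proof.* Proposition 1, applied conditionally, gives the first claim. By Theorem 1, $t^{-1}\sum_{i\le t}\mathbb E^Q|\log\widehat E_{M_i}(X_i)-\log E^*(X_i)|\to0$. The law of large numbers for $\log E^*(X_i)$ gives the second. $\square$

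For a simple null, the growth rate is $\mathrm{KL}(Q,P)$ however slowly $M_i$ increases. The parallel method with fixed $J$ has rate $\mathrm{KL}(Q,P)-\mathrm{KL}(Q^*,P)$ even at $M=\infty$.

## 5 Discussion

A single Markov chain is enough to approach the numeraire of an unnormalized composite null while retaining exact validity. For bounded weights, it does so at the minimax rate in $M$.

Our bounds count simulations, not the time needed to solve (4). For $k$ nulls, the dual is a convex problem in $k$ variables. For an infinite null, an approximate solution $e$, computed from the path alone, becomes valid after division by any upper bound on
$$\sup_\theta\frac{\sum_mw_\theta(Y^{(m)})e_m}{\sum_mw_\theta(Y^{(m)})},$$
where $0/0=0$. This involves no integration, but the global maximization can be hard. The serial sampler also gives up the parallelism of the original method.

Validity and Theorems 1 and 2 allow unbounded weights, whereas Theorem 3 does not. Its constant grows with $B$, which can be exponential in the dimension of $X$. We have not determined the sharp rates for unbounded weights, the best reference $R$, or whether the logarithm in Theorem 3(c) is needed.

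## References

Ball, K. and Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*. Cambridge University Press.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*, 76.

Bortolato, E. (2026). Betting against the simulator: Monte Carlo e-processes under adaptive actions. arXiv:2611.37583.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Cortinovis, S., Battaglia, L., and Caron, F. (2026). SLICE: Sequential likelihood-free inference via conformal e-values. arXiv:2610.13855.

Dombowsky, A., Engelhardt, B. E., and Ramdas, A. (2026). Besag-Clifford e-values for unnormalized testing. arXiv:2603.15845.

Forré, P. and Brenner, L. (2026). Anytime-valid simulation-based hypothesis testing. arXiv:2610.08210.

Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *J. R. Stat. Soc. B*, 54.

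Grünwald, P., de Heide, R., and Koolen, W. (2024). Safe testing. *J. R. Stat. Soc. B*, 86.

Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 99.

Howes, M. (2023). Markov chain Monte Carlo significance tests. arXiv:2310.04924.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D., and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration. *J. R. Stat. Soc. B*, 65.

Koning, N. W. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

Larsson, M., Ramdas, A., and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.*, 53.

Lecué, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli*, 19.

Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 8.

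Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 11.

Mak, W.-K., Morton, D. P., and Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.*, 24.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Tierney, L. (1994). Markov chains for exploring posterior distributions. *Ann. Statist.*, 22.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.

# Supplemental material

## A Proofs

### A.1 The finite program

Fix a path, and write $v_m=v(Y^{(m)})$ and $\mathcal M=\{m:v_m>0\}$.

**Lemma 1.** *Program (4) has a solution $\hat e$ that is unique and positive on $\mathcal M$ and measurable in the path. Moreover:*

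*(a) $\sum_{m\in\mathcal M}v_me_m/\hat e_m\le\sum_mv_m$ for every feasible $e$;*

*(b) $(M+1)^{-1}\sum_mv_m\log\hat e_m=\inf_{f\in\mathcal C}\widehat R\ell_f$.*

*Proof.* Let $\mathcal K$ be the closure of the cone $\{(f(Y^{(m)}))_m:f\in\mathcal C\}$. The map
$$z\mapsto\sum_m\{v_m\log(v_m/z_m)-v_m+z_m\}$$
is continuous from $\mathcal K$ to $[0,\infty]$ and tends to infinity with $|z|$. It is finite somewhere by the first standing assumption. It therefore has a minimizer $z$, which is positive on $\mathcal M$. Set $\hat e_m=v_m/z_m$ on $\mathcal M$ and $\hat e_m=0$ elsewhere.

Differentiating at $z$ in the direction $(w_\theta(Y^{(m)}))_m$ gives $\sum_mw_\theta(Y^{(m)})(1-\hat e_m)\ge0$, so $\hat e$ is feasible. Differentiating along the ray through $z$ gives $\sum_mz_m=\sum_mv_m$, which proves (b).

The constraints extend linearly and by continuity to $\mathcal K$. Every feasible $e$ thus satisfies $\sum_mz_me_m\le\sum_mz_m$, which gives (a). Since $\log t\le t-1$, with equality only at $1$, part (a) shows that $\hat e$ is optimal and unique on $\mathcal M$.

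Finally, enumerate the nonnegative rational combinations of $\{w_\theta:\theta\in\Theta_0\}$. Their values on any path are dense in $\mathcal K$. Select the first one whose objective is within $1/j$ of the infimum. These selections are measurable and bounded for each path, and all their limit points are minimizers. Their coordinates in $\mathcal M$ therefore converge to $v_m/\hat e_m$, which proves measurability. $\square$

### A.2 Proof of Theorem 1

Fix $\eta\in(0,1)$. Since $Q\ll R$, we can choose the set $A$ in (5) with $Q(A^c)\le\eta$. Choose $b>0$ with $Q(E^*>b)\le\eta$, and put
$$A'=A\cap\{E^*\le b\},\qquad e=\frac{E^*\mathbf 1_{A'}}{1+2\eta}.$$
Take the finite list for $\delta=\eta/b$ and discard unused pairs. If $(l,u)$ serves $\theta$, then
$$R[ue]\le\frac{R[w_\theta E^*]+bR(u-w_\theta)_+}{1+2\eta}\le\frac{1+\eta}{1+2\eta}<Rl.$$
Let $F_M$ be the event that $\widehat R[ue]\le\widehat Rl$ for all pairs. Ergodicity gives $\mathbb P^R(F_M)\to1$. Since $v$ is integrable, also $\mathbb P^Q(F_M^c)=\mathbb E^R[v(X)\mathbf 1_{F_M^c}]\to0$.

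On $F_M$, for every $\theta$,
$$c\widehat R[w_\theta e]\le\widehat R[ue]\le\widehat Rl\le c\widehat Rw_\theta.$$
Thus $(e(Y^{(m)}))_m$ is feasible. Since $F_M$ depends only on the path, Lemma 1(a) and (3) give $\mathbb E^Q[\mathbf 1_{F_M}e(X)/\widehat E_M]\le1$.

Let $\xi_M=\widehat E_M/E^*(X)$ and $G_M=F_M\cap\{X\in A'\}$. We have shown that
$$\mathbb E^Q[\mathbf 1_{G_M}/\xi_M]\le1+2\eta,\qquad\limsup_M\mathbb P^Q(G_M^c)\le2\eta.$$
Also $\mathbb E^Q\xi_M\le1$ by (7). Consequently,
$$\limsup_M\mathbb E^Q\big[\mathbf 1_{G_M}(\xi_M+\xi_M^{-1}-2)\big]\le6\eta.$$
The function $t+t^{-1}-2$ is nonnegative, and it is bounded away from zero outside any neighborhood of $1$. As $\eta$ is arbitrary, $\xi_M\to1$ in $\mathbb P^Q$-probability.

Now let $w=\mathrm dW/\mathrm dR$ and $B_M=\{|\widehat E_M-E^*(X)|>\epsilon\}$. Both statistics vanish when $v(X)=0$, so
$$\mathbb P^W(B_M)\le W(w>av,\ v>0)+a\,\mathbb P^Q(B_M).$$
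Letting $M\to\infty$ and then $a\to\infty$ proves convergence under $W$.

By (7), the variables $(\log\widehat E_M)_-$ are uniformly integrable under $Q$. Fatou's lemma gives $\liminf_M\mathbb E^Q\log\widehat E_M\ge\Gamma$, and (8) gives the reverse bound. If $\Gamma<\infty$, it follows that $\mathbb E^Q\log\xi_M\to0$. The variables $(\log\xi_M)_+$ are also uniformly integrable by (7), and they tend to zero in probability. Hence $\mathbb E^Q|\log\xi_M|\to0$. $\square$

### A.3 Proof of Proposition 2

(a) Bracketability passes to subsets, so consider the full compact family. The function $\sup_\theta w_\theta$ is finite and measurable. Take $A=\{\sup_\theta w_\theta\le a\}$ with $a$ large enough that $R(A^c)\le\epsilon$.

Fix $\theta_0$, and let $l_t=\inf w_\theta$ and $u_t=\mathbf 1_A\sup w_\theta$, where $\theta$ ranges over the ball of radius $t$ about $\theta_0$. As $t\downarrow0$, dominated convergence gives $l_t\to w_{\theta_0}$ and $u_t\to w_{\theta_0}\mathbf 1_A$ in $L^1(R)$. With $c=1/Rl_t$, every $\theta$ in the ball satisfies
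$$R(cu_t-w_\theta)_+\le R(cu_t-l_t)_+\to0.$$
So $(cl_t,cu_t)$ serves the whole ball when $t$ is small. A finite subcover finishes the proof.

(b) Let $\mathcal N$ be the natural parameter space and $f_\theta=(g_0/r)e^{\theta^\top S}$. The boundary of the closed convex hull of the support of $S(X)$ is Lebesgue-null. We can thus choose a nonempty compact set $K$ in the interior of this hull, and $a<\infty$, such that $A=\{S\in K,\ g_0/r\le a\}$ has $R(A^c)\le\epsilon$.

Compactify $\mathbb R^d$ by adding a sphere of directions at infinity. It suffices to find, near each point, one pair that serves all parameters in $\mathcal N$. At a point of $\mathcal N$, the local argument in (a) applies, since $w_\theta$ is continuous in $\theta$ and locally uniformly bounded on $A$.

At the other points, we find an integrable $l'\ge0$ with $Rl'>0$, and constants $c_\theta>0$, such that
$$l'\le c_\theta f_\theta\ \text{ everywhere},\qquad c_\theta f_\theta\le\delta Rl'\ \text{ on }A.$$
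Then $l=l'/Rl'$ and $u\equiv\delta$ satisfy (5).

At $\theta_0\in\mathbb R^d\setminus\mathcal N$, take $c_\theta=1$. The functions $f_\theta$ with $|\theta-\theta_0|\le1$ are uniformly bounded on $A$. Their infimum over $|\theta-\theta_0|\le t$ is $f_{\theta_0}e^{-t|S|}$, whose integral increases to infinity as $t\downarrow0$. A high enough truncation of this infimum, for small $t$, is the required $l'$.

At a direction $\zeta$, some support point $s_0$ has $\zeta^\top s_0>\max_{s\in K}\zeta^\top s$, because $K$ lies in the interior of the hull. Hence there are $\gamma>0$ and a ball $O$ about $s_0$ such that
$$\zeta'^\top s'\ge\max_{s\in K}\zeta'^\top s+\gamma$$
for all $s'\in O$ and all unit vectors $\zeta'$ near $\zeta$. For $\theta=t\zeta'$ with $t\ge t_0$, take $c_\theta=\exp(-\max_{s\in K}\theta^\top s)$. Then $c_\theta f_\theta\le a$ on $A$, and
$$c_\theta f_\theta\ge l':=e^{\gamma t_0}\min(g_0/r,1)\,\mathbf 1(S\in O).$$
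For large $t_0$, we have $\delta Rl'\ge a$. $\square$

### A.4 Proof of Theorem 2

Let $\widetilde E_j=\min(\widetilde E,j)$ if the procedure stops within $j$ draws, and let $\widetilde E_j=0$ otherwise. Fix $\eta\in(0,1)$. Let $F(x,z_1,\dots,z_j)$ be the average of $\eta+(1-\eta)\widetilde E_j$ over the procedure's internal randomness. Then $\log F$ is bounded.

Applying (6) with $R'=\widehat R$ shows that
$$e_m=\int F(Y^{(m)},z_1,\dots,z_j)\,\widehat R(\mathrm dz_1)\cdots\widehat R(\mathrm dz_j)$$
is feasible in (4). Let $I_0,\dots,I_j$ be independent uniform indices, independent of the path. By (3), the optimality of $\hat e$, and Jensen's inequality,
$$\mathbb E^Q\log\widehat E_M\ge\mathbb E^R\big[v(Y^{(I_0)})\log F(Y^{(I_0)},\dots,Y^{(I_j)})\big].$$

Given the indices, let $t_1,\dots,t_j$ be the gaps between their ordered values. By stationarity, the Markov property, and the triangle inequality, the law of $(Y^{(I_0)},\dots,Y^{(I_j)})$ is within $\sum_i\beta(t_i)$ of $R^{\otimes(j+1)}$ in total variation. All gaps tend to infinity in probability, so the unconditional distance tends to zero.

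The first marginal is always $R$, and $v$ is integrable. Truncating $v$ therefore allows us to pass to the limit:
$$\liminf_M\mathbb E^Q\log\widehat E_M\ge\mathbb E^Q\log F(X,Z_1,\dots,Z_j)\ge\mathbb E^Q\log\{\eta+(1-\eta)\widetilde E_j\}.$$
As $j\to\infty$, the right side increases to at least $\log(1-\eta)+\mathbb E^Q\log\widetilde E$. Let $\eta\downarrow0$. $\square$

### A.5 Proof of Theorem 3

We first prove an exponential inequality and a general approximation bound.

**Lemma 2.** *Under (9), if $|f|\le1/16$, then $\mathbb E^R\exp\{N(\widehat R-R)f\}\le\exp(11N\|f\|^2)$.*

*Proof.* Put $f_0=(f-Rf)/\tau$, so that $|f_0|\le1/(8\tau)$. The expectation equals $R[(e^{f_0}U)^{M+1}1]$, where $e^{f_0}$ acts by multiplication. We bound the norm of $e^{f_0}U$ on $L^2(R)$.

The function $\zeta=e^{2f_0}-1$ satisfies $|\zeta|\le3|f_0|\le1/(2\tau)$ and $0\le R\zeta\le4\|f_0\|^2$. Write a unit vector as $\phi=\alpha+\phi_0$, with $\alpha$ constant, $R\phi_0=0$, and $t=\|\phi_0\|$. Then $RU\phi_0=0$ and $\|U\phi_0\|^2\le(1-1/\tau)t^2$. Therefore
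$$\begin{aligned}\|e^{f_0}U\phi\|^2&=R[(1+\zeta)(\alpha+U\phi_0)^2]\\&\le1-t^2/\tau+R\zeta+2\|\zeta\|t+t^2/(2\tau)\\&\le1+R\zeta+2\tau\|\zeta\|^2\le1+22\tau\|f_0\|^2.\end{aligned}$$
Raise this to the power $(M+1)/2$ and use $\|f_0\|\le\|f\|/\tau$. $\square$

Let $\mathcal W$ be the convex hull of $\{w_\theta\}$.

**Lemma 3.** *Assume (9) and $1/B\le v,w_\theta\le B$. Fix $H$ linear spaces of bounded measurable functions, each of dimension at most $s$, where $s\ge1$. Suppose that every $w\in\mathcal W$ admits a random function $G$, taking finitely many values in the union of these spaces, such that*
$$|\mathbb EG(x)-w(x)|\le\eta,\qquad\mathbb E\{G(x)-w(x)\}^2\le\eta\qquad\text{for all }x.$$
*Then $D_M\le C\{\eta+(s+\log H)/N\}$, where $C$ depends only on $B$.*

*Proof.* All constants in this proof depend only on $B$.

*Step 1: reduction to an offset process.* The $L^2(R)$ closure of $\mathcal W$ is convex and weakly compact. The continuous convex functional $w\mapsto R[v\log(v/w)]$ therefore has a minimizer $w^*$ there, and we take a version with values in $[1/B,B]$.

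Differentiating toward $w_\theta$ gives $R[w_\theta v/w^*]\le1$, so $v/w^*$ is an e-variable. Every e-variable $T$ satisfies $R[w^*T]\le1$ by Fatou's lemma, so $v/w^*$ satisfies (1). Thus $E^*=v/w^*$ and $\Gamma=R\ell_{w^*}$. By (8),
$$D_M=\mathbb E^R\sup_{f\in\mathcal C}\widehat R(\ell_{w^*}-\ell_f).$$

Along a ray $f=tw$ with $w\in\mathcal W$, the best $t$ is $\widehat Rv/\widehat Rw\in[B^{-2},B^2]$. We restrict $t$ to this interval, so that $B^{-3}\le f\le B^3$. On this range, the second derivative of $\ell_f$ in $f$ is at least $2\kappa:=B^{-7}$. Also $R[(1-E^*)f]\ge0$ and $R[(1-E^*)w^*]=0$. Taylor's theorem yields
$$R(\ell_f-\ell_{w^*})\ge\kappa\|f-w^*\|^2.$$

Choose a $C^2$ map $\chi:\mathbb R\to[B^{-3}/2,2B^3]$, with bounded first and second derivatives, that is the identity on $[B^{-3},B^3]$. For any bounded real function $f$, put $\varphi_f=\ell_{w^*}-\ell_{\chi(f)}$. As a function of the value $f(x)$, both $\varphi_f(x)$ and its first two derivatives are bounded in absolute value by a constant $L$. In particular, $|\varphi_f|\le L|f-w^*|$. Define
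$$\Phi(f)=(\widehat R-R)\varphi_f-\kappa\|f-w^*\|^2.$$
For $f=tw$ as above, $\widehat R(\ell_{w^*}-\ell_f)\le\Phi(f)$.

Let $G$ be the approximation of $w$. Taylor's theorem gives $|\mathbb E_G\varphi_{tG}-\varphi_{tw}|\le C\eta$ pointwise. Expanding the square gives $\mathbb E_G\|tG-w^*\|^2\le\|tw-w^*\|^2+C\eta$. Hence $\Phi(tw)\le\mathbb E_G\Phi(tG)+C\eta$. Enlarge each space to contain $w^*$, and call the results $\mathcal L_1,\dots,\mathcal L_H$. Then
$$D_M\le C\eta+\mathbb E^R\max_{j\le H}\sup_{f\in\mathcal L_j}\Phi(f).\tag{10}$$

*Step 2: smoothing.* Put
$$\Psi(f)=\Phi(f)+\frac\kappa2\|f-w^*\|^2,\qquad\lambda=\min\Big\{\frac1{16L},\frac\kappa{22L^2}\Big\}.$$
Lemma 2, applied to $\lambda\varphi_f$, gives $\mathbb E^Re^{\lambda N\Psi(f)}\le1$ for each $f$.

The spaces are finite-dimensional, so after discarding one $R$-null set we may regard them as subspaces of $L^2(R)$. Let $Z_j$ be the Gaussian element of $\mathcal L_j$ with independent $N(0,\sigma^2)$ coordinates in an orthonormal basis, where $\sigma^2=1/(\kappa\lambda N)$. Define
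$$\Xi=\sum_{j=1}^H\mathbb E_{Z_j}e^{\lambda N\Psi(w^*+Z_j)},\qquad\text{so that}\quad\mathbb E^R\Xi\le H.$$
For $f\in\mathcal L_j$, the KL divergence between the laws of $f+Z_j$ and $w^*+Z_j$ is $\|f-w^*\|^2/(2\sigma^2)$. The variational inequality $\int F\,\mathrm d\mu\le\mathrm{KL}(\mu,\pi)+\log\int e^F\,\mathrm d\pi$ gives, for all such $f$ simultaneously,
$$\mathbb E_{Z_j}\Psi(f+Z_j)\le\frac\kappa2\|f-w^*\|^2+\frac{\log\Xi}{\lambda N}.$$

Let $\nu_j(x)=\min\{1,\operatorname{Var}Z_j(x)\}$, so that $R\nu_j\le(s+1)\sigma^2$. Boundedness and Taylor's theorem give $|\mathbb E_{Z_j}\varphi_{f+Z_j}-\varphi_f|\le2L\nu_j$. Also $\mathbb E_{Z_j}\|f+Z_j-w^*\|^2\le\|f-w^*\|^2+(s+1)\sigma^2$. Combining these bounds,
$$\Phi(f)\le\frac{\log\Xi}{\lambda N}+2L(\widehat R+R)\nu_j+\frac\kappa2(s+1)\sigma^2.\tag{11}$$

Since $\nu_j^2\le\nu_j$, Lemma 2 gives $\mathbb E^R\exp(N\widehat R\nu_j/16)\le\exp(NR\nu_j/8)$. Summing over $j$ and using Jensen's inequality,
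$$\mathbb E^R\max_j\widehat R\nu_j\le\frac{16\log H}N+2(s+1)\sigma^2.$$
Finally, $\mathbb E^R\log\Xi\le\log H$. Substituting (11) into (10) proves the lemma. $\square$

We now prove the three parts of the theorem. We use the fact that a set of size $k$ has at most $\{e(1+k/s)\}^s$ multisets of size $s$.

**Part (a).** If $k^2\le N$, apply Lemma 3 to the span of the $k$ weights, with $H=1$ and $\eta=0$. This gives $D_M\le Ck/N\le C\psi_k(N)/\sqrt{\log2}$.

Otherwise, let $\Lambda=\log(1+k^2/N)\ge\log2$. If $\Lambda\ge N$, then $\psi_k(N)=1$ and $D_M\le\Gamma\le2\log B$. If $\Lambda<N$, put $s=\lceil\sqrt{N/\Lambda}\rceil$.

For $w=\sum_j\pi_jw_j$, let $G$ be the average of $s$ weight functions drawn independently with probabilities $\pi_j$. It is unbiased, with pointwise variance at most $B^2/s$. Use the spaces spanned by multisets of $s$ weights. Since $k/s\le\sqrt{\Lambda e^\Lambda}\le e^\Lambda$, we have $\log H\le s(2+\Lambda)$. Lemma 3 gives
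$$D_M\le C(1/s+s\Lambda/N)\le C'\sqrt{\Lambda/N}.$$

**Part (b).** For $i\ge0$, let $\mathcal N_i$ be the centers of a cover of radius $2^{-i}$, with $|\mathcal N_i|\le A_02^{di}$ and every ball meeting $\{w_\theta\}$. For $i\ge1$, assign to each center in $\mathcal N_i$ a parent in $\mathcal N_{i-1}$ at distance at most $3\cdot2^{-i}$. Let $\mathcal D_i$ be the set of differences between these centers and their parents.

Let $i_0\ge0$ be the largest integer with $a:=2^{di_0}\le N^{d/(2d+2)}$, and put $j_1=\lceil(d+1)i_0\rceil$. Approximate each $w_\theta$ in $\mathcal N_{i_0+j_1}$, follow parents down to level $i_0$, and take convex combinations. This shows that each $w\in\mathcal W$ is within $2^{-i_0-j_1}\le a^{-1-2/d}$, in the sup norm, of a function
$$f_0+\sum_{j=1}^{j_1}f_j,\qquad f_0\in\operatorname{conv}\mathcal N_{i_0},\quad f_j\in\operatorname{conv}\mathcal D_{i_0+j}.$$

To form $G$, keep $f_0$ and replace each other $f_j$ by an unbiased average of $s_j=\lceil a2^{-j}\rceil$ elements of $\mathcal D_{i_0+j}$, with all draws independent. The pointwise variance is at most
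$$\sum_j9\cdot4^{-i_0-j}/s_j\le9a^{-1-2/d}.$$
So we may take $\eta=10a^{-1-2/d}$.

Use the spaces spanned by $\mathcal N_{i_0}$ and the selected multisets. Their dimension is at most $(A_0+1)a+j_1\le Ca$, and
$$\log H\le\sum_{j=1}^{j_1}(a2^{-j}+1)\log\{e(1+A_02^{(d+1)j})\}\le C(a+j_1^2)\le C'a.$$
Lemma 3 gives $D_M\le C(a^{-1-2/d}+a/N)\le C'N^{-(d+2)/(2d+2)}$.

**Part (c).** In $w_\theta$, replace $e^{\theta^\top S}$ by its Taylor polynomial of degree $j$. The uniform error is at most $Be^{2A_0}A_0^{j+1}/(j+1)!$, which is at most $1/N$ for some $j\le C\log(eN)$. The approximations are polynomials in $S$ multiplied by $g_0/r$, so they span a space of dimension at most $(j+1)^d$. Convex combinations have the same error bound. Apply Lemma 3 with $H=1$ and $\eta=1/N$. $\square$

### A.6 Proof of Theorem 4

We draw a null at random and bound the average loss. Fix an integer $1\le s\le k/2$ and a number $a\in(0,1]$. Put $b=\lfloor k/s\rfloor\ge2$ and $\delta=a/(4s)$, and suppose that
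$$200M\delta^2\le\log b.\tag{12}$$

*Step 1: the random null.* Fix $s$ disjoint blocks of size $b$ in $\{1,\dots,k\}$. Choose $\omega_i$ uniformly from block $i$, independently over $i$. For $z\in\{-1,1\}^k$, define
$$\mu_\omega(z)=1+\delta\sum_{i=1}^sz_{\omega_i}\in[3/4,5/4].$$
Given $\omega$, attach independent marks $(z(x),\rho(x))$ to the points of $\mathcal X$. Here $z$ is uniform, and $\rho\in\{1/2,3/2\}$ has conditional mean $1/\mu_\omega(z)$. Thus $\mathbb P(\rho=3/2\mid z,\omega)\in[3/10,5/6]$. Set
$$g_j(x)=\rho(x)\{1+az_j(x)/4\}.$$
Since $g_j\in[3/8,15/8]$, the weights $w_j=g_j/Qg_j$ lie in $[1/5,5]$. Moreover,
$$\Big|w_j-\frac{\rho}{Q\rho}\Big|\le3\cdot\frac{a/2}{1-a/4}\le2a.\tag{13}$$

Below, $\mathbb E$ averages over the null, $X\sim Q$, and the procedure. Let $\overline D=\mathbb E[\Gamma-\log\widetilde E]$ be the average loss.

*Step 2: a good e-value estimates $\mu_\omega$.* Let $E_\omega(x)=1/\{\rho(x)\mu_\omega(z(x))\}$. Then
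$$P_jE_\omega=\frac{Q[(1+az_j/4)/\mu_\omega]}{Q[\rho(1+az_j/4)]}.$$
Given $\omega$, the numerator and denominator are averages of $|\mathcal X|$ iid terms with the same mean, bounded above and away from zero. Hence $\mathbb E\log\max_jP_jE_\omega=o(1)$ as $|\mathcal X|\to\infty$. This term does not depend on the procedure. Since $E_\omega/\max_jP_jE_\omega$ is an e-variable,
$$\overline D\ge\mathbb E[-\log\xi]-o(1),\qquad\xi=\widetilde E/E_\omega(X).$$

Now $\rho\mu_\omega=s^{-1}\sum_ig_{\omega_i}$. For each realized null, validity therefore gives $\mathbb E^Q\xi\le Q[\rho\mu_\omega]$. The right side has mean $1$, so $\mathbb E\xi\le1$ and
$$\mathbb E[-\log\xi]\ge\mathbb E[\xi-1-\log\xi]\ge\mathbb E(\sqrt\xi-1)^2.$$
Let $\hat\mu$ be $1/\{\rho(X)\widetilde E\}$ clipped to $[3/4,5/4]$, and write $\mu=\mu_\omega(z(X))$. The ratio $\mu/\hat\mu$ lies between $\xi$ and $1$. Also $(\sqrt{\mu/\hat\mu}-1)^2\ge\frac4{25}(\hat\mu-\mu)^2$. Thus
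$$\overline D\ge\tfrac4{25}\,\mathbb E(\hat\mu-\mu)^2-o(1).\tag{14}$$

*Step 3: reduction to identifying $\omega$.* We may reveal the full mark at each evaluated point, and assume that exactly $M$ distinct points other than $X$ are queried. Given $\omega$, the mark at a new point is independent of everything seen so far, however that point is chosen. Therefore
$$\hat\mu=F(z(X),\rho(X),\mathcal O),$$
where $\mathcal O$ consists of the label $X$, the internal randomness, and $M$ iid marks. Given $\omega$, $\mathcal O$ is independent of the mark of $X$.

Let $\hat\gamma_j$ be the Fourier coefficient of $z_j$ in $F(\cdot,3/2,\mathcal O)$, and let $\hat\omega_i$ maximize $\hat\gamma_j$ over block $i$. If $\hat\omega_i\ne\omega_i$, then
$$(\hat\gamma_{\omega_i}-\delta)^2+\hat\gamma_{\hat\omega_i}^2\ge\delta^2/2.$$
Restricting to $\rho(X)=3/2$ and using Bessel's inequality on the cube gives
$$\mathbb E(\hat\mu-\mu)^2\ge\frac3{10}\cdot\frac{\delta^2}2\sum_{i=1}^s\mathbb P(\hat\omega_i\ne\omega_i).\tag{15}$$

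*Step 4: each block is hard to identify.* Fix the coordinates of $\omega$ other than $\omega_i$. Let $\mathbb P_j$ be the law of $\mathcal O$ when $\omega_i=j$, and fix $j_0$ in the block. Changing $\omega_i$ changes $\mathbb P(\rho=3/2\mid z,\omega)$ by at most $32\delta/9$. The $\chi^2$ divergence between the laws of one mark is thus at most $(32\delta/9)^2/(5/36)\le100\delta^2$. By (12),
$$1+\chi^2(\mathbb P_j,\mathbb P_{j_0})\le e^{100M\delta^2}\le\sqrt b.$$
Two applications of the Cauchy-Schwarz inequality give
$$\frac1b\sum_j\mathbb P_j(\hat\omega_i=j)\le b^{-3/4}\sum_j\mathbb P_{j_0}(\hat\omega_i=j)^{1/2}\le b^{-1/4}\le2^{-1/4}.$$
Together with (14) and (15), this shows that $\overline D\ge cs\delta^2$ for large $|\mathcal X|$, with $c>0$ absolute.

Given $a_0\in(0,1]$, take the largest $a\le a_0$ allowed by (12). Some realized null then has loss at least
$$c'\min\Big\{\frac{a_0^2}s,\ \frac{s\log b}M\Big\}.\tag{16}$$

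*Step 5: choice of parameters.* For (a), write $\psi=\psi_k(M)$, and take $a_0=1$ and $s=\min\{\lfloor k/2\rfloor,\lceil1/\psi\rceil\}$. Then $1/s\ge\psi/2$, so it remains to bound the second term in (16).

If $s=\lfloor k/2\rfloor$, then $s\log b/M\ge k\log2/(3M)\ge\psi/8$, because $\psi\le k/M$.

Otherwise $s\ge1/\psi$. We also have $s\le3\sqrt M$. This is immediate if $k^2\le M$, and it follows from $\psi\ge\sqrt{(\log2)/M}$ if $k^2>M$. Hence $k\le2bs\le6b\sqrt M$, and
$$M\psi^2\le\log(1+36b^2)\le8\log b.$$
Again $s\log b/M\ge\psi/8$, which proves (a).

For (b), take $s=k/2=\lceil M^{d/(2d+2)}\rceil$ and $a_0=k^{-1/d}/2$. By (13), one ball of radius $\epsilon$ covers the weights when $\epsilon\ge2a$. When $\epsilon<2a$, we can use $k\le\epsilon^{-d}$ balls. Every realized null therefore satisfies the covering condition with $A_0=1$. Both terms in (16) are at least a constant, depending only on $d$, times $M^{-(d+2)/(2d+2)}$. $\square$
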